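# Every Prior Has a Design: Consistency and Optimal Rates for Bayesian Regression under a Supremum Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Kullback–Leibler prior mass alone makes Bayesian regression converge uniformly in the covariate, provided the covariates are chosen sequentially. For an arbitrary prior on conditional densities we construct a design, stopping between $n/2$ and $n$ observations, under which the predictive density is consistent in the supremum Hellinger distance. Its rate is the prior mass rate plus the rate of any given estimator. No entropy, summability or conjugacy condition is needed. The result covers dependent Dirichlet process mixtures. For the squared exponential process with random bandwidth, the whole posterior contracts in supremum norm with the minimax exponent $\beta/(2\beta+d)$, whereas no design fixed in advance can improve on $\beta/(2\beta+2d)$.

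**Keywords:** Bayesian nonparametrics, Posterior consistency, Sequential design, Supremum Hellinger distance, Gaussian process

## 1. Introduction

An experimenter selects covariates $x_1,x_2,\ldots$ from a set $\mathcal X$ and observes responses $y_i$ drawn from an unknown density $f_0(\cdot|x_i)$. After $t$ observations, a prior $\Pi$ on conditional densities gives the posterior
$$\Pi^t(A)=\frac{1}{I_t}\int_A R_t(f)\,\Pi(df),\qquad R_t(f)=\prod_{i\le t}\frac{f(y_i|x_i)}{f_0(y_i|x_i)},\qquad I_t=\int R_t\,d\Pi,$$
and the predictive density $\widehat f_t=\int f\,\Pi^t(df)$. We ask when these are correct at all covariate values at once. The relevant distance is
$$H_\infty(f,g)=\sup_x H\big(f(\cdot|x),g(\cdot|x)\big),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

Xiang and Walker (2013) proposed to obtain consistency in this distance through the choice of covariates. They replicate $N$ design points equally and combine a prior mass condition with a summability condition. Their example is a piecewise constant normal mean, with $N$ slightly below $\sqrt n$. They leave mixture models open, and express doubts about infinite mixtures. Behind their work is a general question: for which priors can the covariates be chosen so that Bayesian inference is uniformly consistent, and at what rate?

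We answer this question for sequential designs. Let $\epsilon_n$ be the prior mass rate, defined in (1) below, and let $g$ be any estimator computed from the first half of the sample. Theorem 1 gives a design and a stopping time $n/2\le\tau\le n$ for which
$$H_\infty(\widehat f_\tau,f_0)=O_P\big(\epsilon_n+H_\infty(g,f_0)+n^{-1/2}\big).$$
The posterior of every conditional probability contracts at the same rate, uniformly in $x$. The estimator $g$ is used only to place observations. The posterior is the ordinary one, based on the given prior and on all the data.

A consequence is a version of the theorem of Schwartz (1965) that is uniform in $x$, with a design depending only on the prior. For regular response families its prior mass condition is also necessary. In those families the sample size can be fixed at exactly $n$, at the cost of a factor $n^\gamma$ in the rate, with $\gamma>0$ arbitrary.

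Most theory for conditional densities concerns distances averaged over the covariate; see Pati et al. (2013) and Norets and Pati (2017). Uniform rates can be deduced from averaged ones by interpolation, as in Norets and Petterson (2026), but a power of $n$ is lost. The testing approach of Giné and Nickl (2011) also loses a power in general. Optimal supremum norm rates are known for particular wavelet, spline and tree priors (Castillo, 2014; Hoffmann et al., 2015; Yoo and Ghosal, 2016; Castillo and Ročková, 2021). On the other hand, Arbel et al. (2013) show that a prior which adapts in $L_2$ can be polynomially suboptimal at a point. We know of no earlier result that gives optimal uniform rates for arbitrary priors.

Several ingredients are classical. Bounding cumulative predictive error by prior mass goes back to Barron (1987). Walker (2004) works with the successive ratios of integrated likelihoods, and a variational form like (1) appears in Zhang (2006). Sampling where a fit is worst is the idea of Wynn (1970), and of Atkinson and Fedorov (1975) for rival models. It also underlies mistake bounds (Littlestone, 1988) and greedy kernel interpolation (Wenzel et al., 2023). Paninski (2005) proves consistency for designs that maximize information. Our contribution is to steer an arbitrary posterior by a pilot estimate, using batches of replicates whose length is matched to the error they expose.

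Section 2 sets up notation and bounds the denominator $I_t$. Section 3 gives the general results and shows which of their restrictions are unavoidable. Section 4 treats infinite mixtures and normal mean regression. Section 5 is a discussion, and the longer proofs are in the Appendix.

## 2. Preliminaries

Responses lie in a Euclidean space, and densities are jointly measurable and taken with respect to a $\sigma$-finite measure. We write $F(B|x)=\int_B f(y|x)$, and likewise $F_0$ and $G$ for $f_0$ and $g$. Let $\mathcal B$ be a countable algebra generating the Borel sets.

The set $\mathcal X$ is countable and has no further structure. For covariates in $[0,1]^d$ we use the rational points, which leaves suprema of continuous functions unchanged. Choices from a countable set are made measurable by taking the first admissible element.

A *design* chooses $x_{t+1}$ from the first $t$ observations and independent randomization. It is *non-sequential* if it ignores the responses; this includes fixed and i.i.d. covariates. Stopping times may also be randomized. The symbols $\mathrm P$ and $\mathrm E$ refer to $f_0$.

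Let $K$ denote Kullback–Leibler divergence, and put $K_x(f)=K(f_0(\cdot|x),f(\cdot|x))$. Define
$$\epsilon_n^2=\inf_\rho\Big\{\sup_x\int K_x\,d\rho+\frac{K(\rho,\Pi)}{n}\Big\},\tag{1}$$
where $\rho$ ranges over probability measures. Taking $\rho$ to be a normalized restriction of $\Pi$ shows that
$$\Pi\big(\sup_xK_x\le\delta^2\big)\ge e^{-n\delta^2}\quad\text{implies}\quad\epsilon_n^2\le2\delta^2 .$$
In particular, $\epsilon_n\to0$ when $f_0$ is in the *uniform Kullback–Leibler support* of $\Pi$, that is, when $\Pi(\sup_xK_x<\eta)>0$ for all $\eta>0$.

Fix $p\in[1,2)$. We measure the discrepancy between a distribution $\mu$ on conditional densities and a conditional density $g$ by $D=\max(D_H,D_W)$, where
$$D_H(\mu,g)=H_\infty\Big(\int f\,d\mu,\;g\Big),\qquad D_W(\mu,g)=\sup_{x,\;B\in\mathcal B}\Big\{\int|F(B|x)-G(B|x)|^p\,d\mu\Big\}^{1/p}.$$
By approximation, the supremum is the same over all Borel sets $B$. When $\mu$ is the posterior, $D_H$ is the error of the predictive density. The quantity $D_W$ measures concentration in weak neighborhoods, uniformly in $x$. Total variation distance is at most $H$, so
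$$|D(\mu,g)-D(\mu,g')|\le H_\infty(g,g').\tag{2}$$

We call a model *regular* if all its densities $f(\cdot|x)$, including $f_0(\cdot|x)$, belong to one minimal exponential family, with parameters in a compact subset of the interior of the natural parameter space. The dependence on $x$ is arbitrary. Normal, binary and Poisson regression with parameters in compact ranges are examples.

In a regular model there are sets $B_1,\ldots,B_q\in\mathcal B$ such that the parameter is a Lipschitz function of their probabilities. Otherwise compactness would give two parameters with the same law, or a direction in which every probability has derivative zero, and both contradict minimality. Put $s_x(f)=\max_{l\le q}|F(B_l|x)-F_0(B_l|x)|$. Taylor expansion of the cumulant function gives, for each integer $J\ge2$,
$$K_x(f)\le Cs_x(f)^2,\qquad \log\int f_0\,(f/f_0)^J(\cdot|x)\le C_Js_x(f)^2,\tag{3}$$
the second bound holding when $s_x(f)$ is small enough. Consequently
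$$\sup_x\int K_x\,d\mu\le CD_W(\mu,f_0)^p,\qquad \sup_x\int H\big(f(\cdot|x),f_0(\cdot|x)\big)\,d\mu\le CD_W(\mu,f_0).\tag{4}$$
Regularity is assumed only where stated.

The following standard bound on the denominator does not use countability of $\mathcal X$.

**Lemma 1.** *Take any design, stopping time $\tau\le n$ and probability measure $\rho$, and suppose that*
$$\Lambda\ge K(\rho,\Pi)+\mathrm E\sum_{i\le\tau}\int K_{x_i}\,d\rho .$$
*Then $0\le\mathrm E(-\log I_\tau)\le\Lambda$, and $\mathrm P(-\log I_\tau>s)\le(\Lambda+1)/s$ for $s>0$. These bounds always hold with $\Lambda=n\epsilon_n^2$. Moreover, for any event $T$ determined by time $\tau$,*
$$\mathrm E\Big(1_T\int_AR_\tau\,d\Pi\Big)\le\int_A\mathrm P_f(T)\,\Pi(df).\tag{5}$$

*Proof.* The design probabilities cancel in the likelihood ratio, which gives (5). Hence $\mathrm EI_\tau\le1$, so $\mathrm E\log I_\tau\le0$ and $\mathrm E(\log I_\tau)_+\le1$. By Jensen's inequality,
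$$-\log I_\tau\le K(\rho,\Pi)+\sum_{i\le\tau}\int\log\frac{f_0}{f}(y_i|x_i)\,\rho(df).$$
Both $x_i$ and the event $\{i\le\tau\}$ are determined before $y_i$ is drawn. The right side therefore has mean at most $\Lambda$. Markov's inequality for $(-\log I_\tau)_+$ gives the tail bound. ∎

## 3. Consistency results

Lemma 1 limits the total decrease of $\log I_t$, whatever the design. The next lemma shows that a posterior with discrepancy $D$ can be made to lose about $D^2$ of $\log I_t$ per observation. The discrepancy therefore cannot stay large for long.

**Lemma 2.** *There is a constant $C$, depending only on $p$, with the following property. If $D=D(\mu,g)>0$, one can choose from $\mu$ and $g$ a covariate $x$ and an integer $r\ge1$ such that $rD^2\le C$ and*
$$rD^2\le C\,K\Big(f_0(\cdot|x)^{\otimes r},\ \int f(\cdot|x)^{\otimes r}\,\mu(df)\Big)$$
*for every $f_0$ with $H_\infty(g,f_0)\le D/16$.*

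*Proof.* Suppose $D=D_H$. Take $r=1$ and an $x$ at which the Hellinger distance between $\int f\,d\mu$ and $g$ exceeds $D/2$. Then $D^2\le2$, and $K\ge H^2\ge(7D/16)^2$.

Otherwise, take $x$ and $B$ such that $u(f)=|F(B|x)-G(B|x)|$ satisfies $\int u^p\,d\mu>(D/2)^p$. For $j\ge0$ put
$$a_j=2^jD/4,\qquad w_j=w_02^{-j(1+p/2)},$$
where $w_0$ is chosen so that $\sum_j2^{p(j+1)}w_j=1$. This is possible because $p<2$. If $\mu(u>a_j)<w_j$ for all $j$, then
$$\int u^p\,d\mu\le a_0^p+\sum_ja_{j+1}^pw_j=2a_0^p\le(D/2)^p,$$
a contradiction. So there is a $j$ with $\mu(u>a_j)\ge w_j$, and necessarily $a_j<1$. Let $r=\lceil8a_j^{-2}\log(32/w_j)\rceil$. Using $p<2$ again,
$$rD^2\le144\cdot4^{-j}\log(32/w_j)\le Cw_j\le C .$$

Let $T$ be the event that the frequency of $B$ among $r$ responses at $x$ differs from $G(B|x)$ by more than $a_j/2$. Since $u(f_0)\le a_j/4$, Hoeffding's inequality gives $\mathrm P(T)\le2e^{-ra_j^2/8}\le w_j/16$. It also gives $\mathrm P_f(T^c)\le w_j/16$ whenever $u(f)>a_j$. The mixture therefore gives $T$ probability at least $9w_j/16$. Hence
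$$K\ge H^2\ge\big(\tfrac34-\tfrac14\big)^2w_j=w_j/4 .\qquad∎$$

We now define the design. Fix $m\le n$. Take the first $m$ observations under any design, and compute from them any pilot estimate $g$. Draw $U$ uniformly from $\{m,\ldots,n\}$, independently of everything else, and set $t_0=m$. For $k=0,1,\ldots$ do the following.

1. Apply Lemma 2 to $(\Pi^{t_k},g)$, obtaining a covariate and a length $r_k$. If the discrepancy is zero, put $r_k=\infty$.
2. If $t_k+r_k>U$, stop and set $\tau=t_k$.
3. Otherwise take $r_k$ replicates at that covariate, and set $t_{k+1}=t_k+r_k$.

We call this *steering on $[m,n]$*. It requires no knowledge of $f_0$, of $\epsilon_n$, or of the accuracy of $g$.

**Theorem 1.** *For every prior, every pilot estimate and every $f_0$, steering on $[m,n]$ stops at a time $\tau\in[m,n]$ with*
$$\mathrm E\Big[\big\{D(\Pi^\tau,f_0)-17H_\infty(g,f_0)\big\}_+^2\Big]\le C\,\frac{n\epsilon_n^2+1}{n-m+1},$$
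*where $C$ depends only on $p$.*

*Proof.* Assume $\epsilon_n<\infty$. Run the procedure as if $U=n$, and let $t_{k^*}$ be the time at which it stops. The actual $\tau$ is the largest $t_k\le U$. Put
$$D_k=D(\Pi^{t_k},g),\qquad \phi_k=D_k^2\,1\{D_k>16H_\infty(g,f_0)\}.$$
By (2), the quantity inside the expectation is at most $\phi_k$ when $\tau=t_k$. At most $r_k$ values of $U$ give $\tau=t_k$. By the first bound of Lemma 2, the index $k^*$ contributes at most $C$ to the sum over these values. The expectation is therefore at most
$$\frac{C+\mathrm E\sum_{k<k^*}r_k\phi_k}{n-m+1}.$$

The event $\{k<k^*\}$ is determined at time $t_k$. On this event, the conditional mean of $\log(I_{t_k}/I_{t_{k+1}})$ is the divergence in Lemma 2 with $\mu=\Pi^{t_k}$. It is therefore at least $r_k\phi_k/C$. All these logarithms are integrable by Lemma 1, and the sum telescopes:
$$\mathrm E\sum_{k<k^*}r_k\phi_k\le C\,\mathrm E\big(\log I_m-\log I_{t_{k^*}}\big)\le C\Lambda .\tag{6}$$
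Here $\Lambda$ is any bound from Lemma 1 for the time $t_{k^*}$. Take $\Lambda=n\epsilon_n^2$. ∎

From now on $m=\lceil n/2\rceil$, which gives the rate announced in the Introduction. The constant in Theorem 1 does not depend on $\Pi$ or $f_0$. Thus, on any class of truths where $\epsilon_n+n^{-1/2}$ is bounded by a multiple of the minimax $H_\infty$ rate for $m$ observations, a minimax pilot makes the Bayes predictive density attain that rate.

For consistency, the pilot can be constructed from the prior itself.

**Theorem 2.** *Let $\Pi$ be a fixed prior.*

*(a) There are designs and stopping times $n/2\le\tau_n\le n$, depending only on $\Pi$, such that $D(\Pi^{\tau_n},f_0)\to0$ in probability for every $f_0$ in the uniform Kullback–Leibler support of $\Pi$.*

*(b) More generally, let $\mathcal S$ be any $H_\infty$-separable class. There are such designs, depending only on $\Pi$ and $\mathcal S$, that work for every $f_0\in\mathcal S$ with $\epsilon_n\to0$.*

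*(c) Suppose the model is regular, and $D(\Pi^{\tau_n},f_0)\to0$ in probability under some designs, which may even depend on $f_0$. Then $\epsilon_n\to0$.*

The proof is in the Appendix. In regular models the stopping rule can be dispensed with, at a small cost in the rate.

**Theorem 3.** *Consider any prior on a regular model, and a pilot $g$ that uses at most $n/4$ observations. For every $\gamma>0$ there is a design with exactly $n$ observations and the following property. Whenever $\delta_n\ge(\log n/n)^{1/2}$, $\epsilon_n=O(\delta_n)$ and $H_\infty(g,f_0)=O_P(\delta_n)$,*
$$D(\Pi^n,f_0)=O_P(n^\gamma\delta_n).$$

The proof is in the Appendix.

Theorems 1 and 2 use a random sample size and a sequential design, and they keep the supremum over $x$ outside the posterior integral. For arbitrary priors, none of these three features can be removed.

**Theorem 4.** *(a) When $\mathcal X$ is a single point, there are a prior, an $f_0$ in its Kullback–Leibler support, and $n_k\to\infty$ such that $\mathrm P\{D_H(\Pi^{n_k},f_0)>1/4\}\to1$.*

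*(b) Let $\mathcal X=\{1,\ldots,N\}$ with $N=N_n\to\infty$. Let $f(y|x)=\mathrm N(y|\theta(x),1)$ and $\theta_0\in[-1,1]^N$. Consider priors that dominate $e^{-aN}$ times Lebesgue measure on $[-2,2]^N$, for a constant $a$. If $N\log N/n\to0$, steering gives $D(\Pi^\tau,f_0)\to0$ in probability for every such prior. If $N^2/n\to\infty$, there is such a prior for which the following hold at all stopping times $\tau\le n$.*

*(i) For every non-sequential design there is a $\theta_0$ with $\mathrm P\{D_H(\Pi^\tau,f_0)>1/3\}\to1$.*

*(ii) For every design, $\Pi^\tau\{H_\infty(f,f_0)>1/3\}\to1$ in probability when $\theta_0=0$.*

The proof is in the Appendix. Part (b) explains the threshold $\sqrt n$ of Xiang and Walker (2013). No argument based on prior mass can pass it with non-sequential designs. Steering moves it to $n/\log n$ for the predictive density and for the posterior at each covariate value.

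## 4. Examples

In this section the covariate ranges over $[0,1]^d$, and $\|\cdot\|$ is the supremum norm.

### 4.1. Infinite mixtures

Consider the dependent Dirichlet process mixture (MacEachern, 1999)
$$f(y|x)=\sum_{j\ge1}w_j\,\mathrm N\big(y|\theta_j(x),\sigma_j^2\big).$$
The $w_j$ are Dirichlet process stick-breaking weights. Independently of them, the pairs $(\theta_j,\sigma_j)$ are i.i.d. from a law with full support in $C[0,1]^d\times(0,\infty)$. We impose no tail conditions and no truncation.

**Corollary 1.** *Under the designs of Theorem 2(a), $D(\Pi^{\tau_n},f_0)\to0$ in probability for every bounded $f_0$ such that $x\mapsto f_0(\cdot|x)$ is continuous in $L_1$ and $\sup_x\int|y|^3f_0(y|x)\,dy<\infty$. In particular, the predictive density is consistent in $H_\infty$.*

The proof is in the Appendix.

### 4.2. Normal mean regression with sequential designs

Let $f(y|x)=\mathrm N(y|\theta(x),1)$. For two families of fixed priors we can move the supremum inside the posterior probability.

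- **(L)** The finite-dimensional laws of $\theta$ are log-concave, and its paths are almost surely Hölder continuous of some fixed positive order. This includes every Gaussian process with such paths, Laplace series priors with such paths, and their restrictions to closed convex sets of positive probability.
- **(G)** Given $A=a$, $\theta$ is a centered Gaussian process with covariance $\exp(-a^2|x-x'|^2)$, and $A^d$ has a gamma distribution.

For (G), Theorem 3.1 of van der Vaart and van Zanten (2009) states the following. If $\theta_0\in C^\beta[0,1]^d$, then for large $n$
$$\Pi(\|\theta-\theta_0\|\le\delta_n)\ge e^{-n\delta_n^2},\tag{7}$$
with $\delta_n$ of order $n^{-\beta/(2\beta+d)}(\log n)^{(1+d)\beta/(2\beta+d)}$.

Let $\ell_n$ be a sufficiently large multiple of $\log n$ in case (L), and let $\ell_n=(\log n)^7$ in case (G).

**Lemma 3.** *Let the prior be of type (L) or (G), let $\theta_0$ be Hölder continuous, and let $\epsilon_n=O(1)$. For any designs and stopping times $\tau\le n$, put $\eta=D_W(\Pi^\tau,f_0)+n^{-1/2}$. If $\ell_n\eta\to0$ in probability, then $\Pi^\tau(\|\theta-\theta_0\|>\ell_n\eta)\to0$ in probability.*

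The proof is in the Appendix.

Fix an arbitrarily large $\bar\beta$. As pilot we use the standard adaptive estimator given by the method of Lepski (1991), on a regular grid of at most $n/4$ points. Let $\widehat\theta_j$ be the least squares fit by polynomials of degree $\lceil\bar\beta\rceil$ on the dyadic cubes of side $2^{-j}$. If $\theta_0\in C^\beta$ with $\beta\le\bar\beta$, its bias is $O(2^{-j\beta})$. With probability tending to one, its random part is at most $v_j=C(2^{jd}\log n/n)^{1/2}$ for all $j$. Select the first $j$ with $\|\widehat\theta_j-\widehat\theta_l\|\le4v_l$ for all $l>j$. The resulting normal density $g$ satisfies
$$H_\infty(g,f_0)=O_P\big\{(\log n/n)^{\beta/(2\beta+d)}\big\}.$$

**Theorem 5.** *Let the prior be of type (L) or (G), and fix $\gamma>0$. Suppose that $\theta_0\in C^\beta$ with $\beta\le\bar\beta$, and that (7) holds with $(\log n/n)^{\beta/(2\beta+d)}\le\delta_n\le n^{-\gamma}$.*

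*(a) Under steering, $\Pi^\tau(\|\theta-\theta_0\|>M_n\ell_n\delta_n)\to0$ in probability for every $M_n\to\infty$.*

*(b) Under a design with exactly $n$ observations, $\Pi^n(\|\theta-\theta_0\|>n^\gamma\delta_n)\to0$ in probability.*

*Neither design depends on $\theta_0$, $\beta$ or $\delta_n$.*

*Proof.* Here $K_x=(\theta(x)-\theta_0(x))^2/2$, so (7) gives $\epsilon_n^2\le2\delta_n^2$. Part (a) follows from Theorem 1 and Lemma 3. Part (b) is proved in the Appendix. ∎

In particular, the posterior for (G) adapts in supremum norm, at the rate $n^{-\beta/(2\beta+d)}$ up to a logarithmic factor. This exponent is optimal among all estimators and sequential designs, even for $L_2$ loss (Castro et al., 2005).

### 4.3. Normal mean regression with non-sequential designs

With the same prior, every non-sequential design loses a power of $n$.

**Theorem 6.** *Let the prior be (G), and let $\beta>0$ and $\kappa>\beta/(2\beta+2d)$. For each $n$, take any non-sequential design in $[0,1]^d$ and any stopping time $\tau_n\le n$. Then there is a $\theta_0\in C^\beta$ such that, along a subsequence,*
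$$\Pi^{\tau_n}(\|\theta-\theta_0\|\le n^{-\kappa})\to0\quad\text{in probability.}$$

The proof is in the Appendix.

## 5. Discussion

Under a design fixed in advance, uniform convergence depends on the fine structure of the prior. Under a suitable sequential design, prior mass is enough. The prior can then be chosen on modeling grounds, and the covariates can be used to secure accuracy at every $x$. Theorems 5 and 6 show that this gains a power of $n$ for a standard prior, even on classes where sequential sampling does not change the minimax exponent.

We do not claim that the posterior improves on the pilot. The result is that it attains the pilot's accuracy, up to the prior mass rate, without any change to Bayes' rule.

Three matters remain open. We do not know whether the factor $n^\gamma$ in Theorem 3 can be removed. The logarithmic factors in Theorem 5 have not been optimized. Finally, we have not studied the coverage of credible bands under steering.

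## 6. Appendix

**Proof of Theorem 2.** If $f_0$ is in the uniform Kullback–Leibler support, every $H_\infty$-ball around it has positive prior mass. There are at most countably many disjoint balls of positive mass, so this support is separable. Thus (a) follows from (b). By Theorem 1, (b) follows once we have a pilot that is consistent on $\mathcal S$.

Enumerate $\mathcal X\times\mathcal B$ as $(z_l,B_l)_{l\ge1}$. Put $a_l(f)=F(B_l|z_l)$ and $|f-f'|_*=\sup_l|a_l(f)-a_l(f')|$. Then
$$|f-f'|_*\le H_\infty(f,f')\le(2|f-f'|_*)^{1/2}.$$
Let $(g_k)$ be dense in $\mathcal S$, and let $N=\lfloor\sqrt m\rfloor$. For each $l\le N$ take $N$ replicates at $z_l$, and let $\widehat a_l$ be the frequency of $B_l$ among them. By Hoeffding's inequality, $\max_{l\le N}|\widehat a_l-a_l(f_0)|\to0$ in probability.

Let $k(i)$ be the first $k$ with $\max_{l\le N}|a_l(g_k)-\widehat a_l|\le2^{-i}$. For fixed $i$, choose $k'$ with $|g_{k'}-f_0|_*<2^{-i-1}$. With probability tending to one, $k'$ passes this test, and each of the finitely many $k<k'$ with $|g_k-f_0|_*>2^{1-i}$ fails it. In that case $k(i)$ exists and $|g_{k(i)}-f_0|_*\le2^{1-i}$.

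Let $i^*$ be the largest $i\le N$ such that $k(1),\ldots,k(i)$ exist and $|g_{k(j)}-g_{k(j+1)}|_*\le2^{2-j}$ for all $j<i$. Set $g=g_{k(i^*)}$, or $g=g_1$ if there is no such $i$. For each fixed $i$, with probability tending to one, $i^*\ge i$ and $|g-f_0|_*\le2^{1-i}+2^{3-i}$. So $g$ is consistent.

For (c), fix $\eta>0$. By (4), some realization $\rho$ of the posterior has $\sup_x\int K_x\,d\rho<\eta$, and $\rho\ll\Pi$. Restrict $\rho$ to a set $\{d\rho/d\Pi\le M\}$ of $\rho$-mass at least $1/2$, and normalize. This gives $\epsilon_n^2\le2\eta+n^{-1}\log(2M)$. ∎

**Proof of Theorem 3.** We alternate between steering and using up observations at one covariate value $z$, where they disturb the posterior very little.

Since $D\le\sqrt2$, we may assume $n^\gamma\delta_n\le1$. Fix an integer $J\ge\max(2,2/\gamma)$, and put $Q=n^{1/J}$ and $L=n^{1/J^2}$. Since $D$ increases with $p$, we may take $p\ge2-2/J^2$. Then $\eta^p\le L\eta^2$ for all $\eta\ge n^{-1/2}$.

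*The design.* After the pilot sample, take replicates at $z$ until there are $\lceil n/2\rceil$ observations. There are at least $n/4$ such replicates. Let $\widehat a_l$ be the frequency of $B_l$ among them, for $l\le q$. Steer on $[\lceil n/2\rceil,n]$, stopping at $\tau_0$.

At time $\tau_k$, let $u=n-\tau_k$. Let $s_k$ be the smallest number for which
$$G_k=\Big\{f:\max_{l\le q}|F(B_l|z)-\widehat a_l|\le s_k\Big\}$$
has posterior mass at least $1-1/n$. There are two cases.

- If $us_k^2\le1$, take all remaining observations at $z$ and finish.
- Otherwise put $u'=\lfloor u/Q\rfloor$, take $u-u'$ observations at $z$, and steer on $[n-u',n]$ with the same pilot, stopping at $\tau_{k+1}$.

Since $Q^J=n$, the procedure finishes at some $k\le J$.

*The size of $s_k$.* Let $T$ be the event that $\max_l|\widehat a_l-F_0(B_l|z)|\le M\delta_n$. Then $\mathrm P(T)\to1$. By Hoeffding's inequality, $\mathrm P_f(T)\le2e^{-nM^2\delta_n^2/2}$ whenever $s_z(f)>2M\delta_n$. Lemma 1 gives $-\log I_{\tau_k}\le O_P(n\delta_n^2)$, and we have $n\delta_n^2\ge\log n$. By (5), for large $M$ the set $\{s_z>2M\delta_n\}$ has posterior mass below $1/n$, with probability arbitrarily close to one. Hence $s_k=O_P(\delta_n)$. On $G_k$,
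$$s_z(f)\le\tilde s_k:=s_k+\max_l|\widehat a_l-F_0(B_l|z)|=s_k+O_P(n^{-1/2}).$$

*One further stage.* Put $\eta_k=D(\Pi^{\tau_k},f_0)+\delta_n$. Theorem 1 gives $\eta_0=O_P(\delta_n)$. By (4), there is a set $A_k$, here the whole model, with
$$\Pi^{\tau_k}(A_k)\ge\tfrac34,\qquad\sup_x\int_{A_k}K_x\,d\Pi^{\tau_k}\le CL\eta_k^2.\tag{8}$$
Suppose $us_k^2>1$. Condition on the data at $\tau_k$ and regard $\Pi^{\tau_k}$ as the prior. Let $\rho$ be its normalized restriction to $A_k\cap G_k$. By (3) and (8), the proof of Theorem 1 applies with
$$\Lambda=\log2+Cu\tilde s_k^2+Cu'L\eta_k^2$$
in (6). Since $1<u\tilde s_k^2$ and $u\le Q(u'+1)$, we have $(\Lambda+1)/(u'+1)\le C(Q\tilde s_k^2+L\eta_k^2)$. Therefore
$$\eta_{k+1}^2=O_P(Q\delta_n^2+L\eta_k^2).$$
As $L^J=Q$, induction gives $\eta_k=O_P(Q\delta_n)$ at every stage.

*The last stage.* Now $us_k^2\le1$, so $u\tilde s_k^2=O_P(1)$. Let $R$ be the likelihood ratio of the last $u$ observations. Conditionally on the data at $\tau_k$, Lemma 1 and (3) give
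$$\Big(\int R\,d\Pi^{\tau_k}\Big)^{-1}=O_P(1),\qquad\int_{G_k}R^J\,d\Pi^{\tau_k}=O_P(1),\qquad\int_{G_k^c}R\,d\Pi^{\tau_k}=O_P(1/n).$$
By Hölder's inequality, simultaneously for all functions $0\le\phi\le1$,
$$\int\phi\,d\Pi^n\le O_P(1)\Big\{\Big(\int\phi\,d\Pi^{\tau_k}\Big)^{1-1/J}+\frac1n\Big\}\le O_P(Q)\Big\{\int\phi\,d\Pi^{\tau_k}+\frac1n\Big\}.$$
Hence $D_W(\Pi^n,f_0)^p=O_P(Q\eta_k^p)$. Convexity of $H^2$ and (4) then give $D_H(\Pi^n,f_0)^2=O_P(QL\eta_k^2)$. Both discrepancies are $O_P(Q^2\delta_n)$, and $Q^2\le n^\gamma$. ∎

**Proof of Theorem 4.** (a) The construction is in the spirit of the counterexample of Barron et al. (1999). Let $f_0$ be uniform on $[0,1]^2$, and let $\Pi=\sum_{k\ge0}2^{-k-1}\Pi_k$. Take $\Pi_0$ to be discrete, with $f_0$ in its Kullback–Leibler support but not among its atoms.

For $k\ge1$, take a prime $q_k\ge2^kn_k^2$ and divide the square into $q_k^2$ equal cells. Under $\Pi_k$, draw a polynomial of degree less than $n_k$ uniformly over the field with $q_k$ elements. Let $f$ be uniform on the $q_k$ cells of its graph.

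For any discrete prior with no atom at $f_0$, $I_n\to0$ in probability, since each $R_n(f)$ tends to zero and has mean at most one. We can therefore choose $n_k$, inductively and increasing, so that with probability at least $1-2^{-k}$ the components $0,\ldots,k-1$ contribute at most $2^{-k-1}$ to $I_{n_k}$.

With probability at least $1-2^{1-k}$, the $n_k$ observations lie in distinct columns of every grid $l\ge k$. By polynomial interpolation, each such component then contributes exactly $2^{-l-1}$, and exactly one density in component $k$ has positive likelihood. That density has posterior mass at least $1/3$ and is supported on a set of area $1/q_k$. Thus $D_H\ge1/3-1/q_k$.

(b) Taking $\rho$ uniform on $\theta_0+[-\eta,\eta]^N$, with $\eta\le1$, gives
$$\epsilon_n^2\le\eta^2/2+N\{a-\log(2\eta)\}/n .$$
Sample means from equal replication have maximal error $O_P\{(N\log N/n)^{1/2}\}$. The positive statement follows from Theorem 1.

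For the negative statements, let $\rho$ be uniform on the unit vectors $e_1,\ldots,e_N$, and take
$$\Pi=(1-e^{-N})\rho+e^{-N}\,\mathrm{Unif}[-2,2]^N.$$
In (ii), $\int K_x\,d\rho=1/(2N)$ for all $x$. In (i), choose a site $j$ that is sampled at most $n/N$ times in expectation, and let $\theta_0=-e_j$. Then $\int K_x\,d\rho$ is at most $2$ at $j$, and equals $1/(2N)$ elsewhere.

In both cases Lemma 1 gives $-\log I_\tau\le O_P(1+n/N)=o_P(N)$. By (5), the posterior concentrates on $\{e_1,\ldots,e_N\}$. Each $e_l$ is at $H_\infty$-distance $(2-2e^{-1/8})^{1/2}>1/3$ from $0$, which proves (ii). In (i), the true and predictive probabilities of $(-\infty,-1/2]$ at site $j$ differ by at least $\Phi(1/2)-\Phi(-1/2)-o_P(1)$, and $\Phi(1/2)-\Phi(-1/2)>1/3$. ∎

**Proof of Corollary 1.** We show that $f_0$ is in the uniform Kullback–Leibler support. Fix $\eta\in(0,1/4)$ and $\zeta>0$, and let $\varphi_\sigma$ be the centered normal density. The densities $f_0(\cdot|x)$ form a compact set in $L_1$. So for small $\sigma$, the density $f_0(\cdot|x)*\varphi_\sigma*\varphi_\sigma$ is within $\zeta$ of $f_0(\cdot|x)$ in $L_1$, for all $x$.

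Let $\vartheta_j(x)$ be the $(j-\frac12)/J$ quantile of $f_0(\cdot|x)*\varphi_\sigma$. It is continuous in $x$. Integration by parts shows that $J^{-1}\sum_{j\le J}\mathrm N(\cdot|\vartheta_j(x),\sigma^2)$ differs pointwise from $f_0(\cdot|x)*\varphi_\sigma*\varphi_\sigma$ by at most $\int|\varphi_\sigma'|/J$. By uniform tightness, their $L_1$ distance is below $\zeta$ for all $x$ when $J$ is large.

Hence the following hold together with positive prior probability:

- $f_1=J^{-1}\sum_{j\le J}\mathrm N(\cdot|\theta_j(x),\sigma_j^2)$ is within $3\zeta$ of $f_0$ in $L_1$, for all $x$;
- $w_j>(1-2\eta)/J$ for $j\le J$, and $w_{J+1}>\eta$;
- $\|\theta_{J+1}\|<1$ and $1<\sigma_{J+1}<2$.

In that case $f\ge(1-2\eta)f_1+c\eta e^{-y^2}$. The set $E_x=\{y:f_1<(1-\eta)f_0\}$ has $F_0(E_x|x)\le3\zeta/\eta$, and
$$K_x(f)\le-\log(1-3\eta)+\int_{E_x}\{C+\log(1/\eta)+y^2\}\,f_0(y|x)\,dy.$$
By the moment assumption, the integral tends to zero uniformly in $x$ as $\zeta\to0$. Since $\eta$ is arbitrary, the claim follows. ∎

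**Proof of Lemma 3.** Take $B=(-\infty,\theta_0(x)]$ in the definition of $D_W$, and use $|\Phi(u)-\frac12|\ge\min(|u|,1)/3$. This gives
$$\Pi^\tau\big(|\theta(x)-\theta_0(x)|>s\big)\le3\eta/s,\qquad0<s\le1.\tag{9}$$
Also, by Lemma 1, any set of prior mass at most $e^{-cn^2}$ has posterior mass $o_P(1)$.

*Case (L).* We use the following form of the lemma of Borell (1974). If a log-concave probability measure gives mass at least $3/4$ to a symmetric convex set $S$, then it gives mass at most $3^{-t/2}$ to the complement of $tS$, for $t\ge1$.

Apply this to the Hölder seminorm over finite sets of points, and pass to the limit. The prior probability that the Hölder constant exceeds $n^2$ is then at most $e^{-cn^2}$. Off this event, $\|\theta-\theta_0\|$ is within $n^{-1/2}$ of the maximum over a fixed grid of $n^{O(1)}$ points.

The likelihood is log-concave in $\theta$, so the posterior law of $\theta(x)-\theta_0(x)$ is log-concave. By (9) and Borell's lemma, $\Pi^\tau(|\theta(x)-\theta_0(x)|>12\eta t)\le3^{-t/2}$. Take $t$ to be a large multiple of $\log n$ and sum over the grid.

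*Case (G).* Put $b=A^2$. We may restrict to $b\le n^4$. We may also assume that the response vector $y$ has Euclidean norm at most $n$. Let $\Sigma_b$ be the matrix with entries $e^{-b|x_i-x_j|^2}$, and let $k_b$ be the vector with entries $e^{-b|x-x_i|^2}$. Given $b$, the posterior is Gaussian, and the second moment of $\theta(x)-\theta_0(x)$ is
$$W(x,b)=\big\{k_b^\top(\Sigma_b+I)^{-1}y-\theta_0(x)\big\}^2+1-k_b^\top(\Sigma_b+I)^{-1}k_b .$$
We first show that the functions $W(x,\cdot)$ all lie close to one space of dimension $O(\log^3n)$.

Let $b$ be complex, with $|\arg b|\le1/(8\log n)$. Then
$$e^{-b|u|^2}=\int e^{i\omega\cdot u}\pi_b(\omega)\,d\omega,\qquad\pi_b(\omega)=(4\pi b)^{-d/2}e^{-|\omega|^2/(4b)}.$$
Write $v=|\omega|^2/(4|b|)$. If $v\le8\log n$, then $|\arg\pi_b|\le(d/2+v)|\arg b|<\pi/2$ for large $n$, so $\operatorname{Re}\pi_b\ge0$. Elsewhere $|\pi_b|\le n^{-2}(4\pi|b|)^{-d/2}e^{-v/4}$, and this bound has integral $2^dn^{-2}$. Hence, for every complex vector $\xi$,
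$$\operatorname{Re}\,\xi^*\Sigma_b\xi=\int\Big|\sum_j\xi_je^{-i\omega\cdot x_j}\Big|^2\operatorname{Re}\pi_b(\omega)\,d\omega\ge-2^dn^{-1}|\xi|^2 .$$
So $(\Sigma_b+I)^{-1}$ exists and has operator norm at most $2$. It follows that $\zeta\mapsto W(x,e^\zeta)$ is holomorphic and bounded by $n^4$ on the strip $|\operatorname{Im}\zeta|\le1/(8\log n)$.

Bernstein's theorem states that a function holomorphic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-axis sum $\varrho$ is within $2M\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2). Apply it on the interval $|\zeta|\le8\log n$, with $\varrho=1+1/(64\log^2n)$. Degree $O(\log^3n)$ gives error at most $1/(2n)$.

For $0<b\le n^{-8}$, the entries of $\Sigma_b$ and $k_b$ are within $dn^{-8}$ of their values at $n^{-8}$. Hence $W(x,b)=W(x,n^{-8})+O(n^{-4})$. We conclude that on $(0,n^4]$ each $W(x,\cdot)$ is within $1/n$ of a polynomial $P_x$ in $\log\max(b,n^{-8})$, of degree $O(\log^3n)$.

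The $P_x$ form a bounded set spanning a space of dimension $q=O(\log^3n)$. Choose $z_1,\ldots,z_q$ so that the absolute determinant of $P_{z_1},\ldots,P_{z_q}$ in this space is at least half its supremum. By Cramer's rule, every $P_x$ is a linear combination of these with coefficients in $[-2,2]$. Thus
$$\sup_xW(x,b)\le\frac1n+2\sum_{i\le q}\Big\{W(z_i,b)+\frac1n\Big\}.\tag{10}$$

By the Paley–Zygmund inequality, a normal variable with second moment $W$ exceeds $\sqrt W/2$ in absolute value with probability at least $3/16$. So (9) gives $\Pi^\tau\{W(z_i,b)>4s^2\}\le16\eta/s$. Take $s=\eta\log^4n$. By (10), outside a set of $b$ of posterior mass $O(1/\log n)$,
$$\sup_xW(x,b)\le C\eta^2\log^{11}n .$$

For such $b$, this bounds both the squared error of the conditional mean and the conditional variance. Conditioning reduces variances, so the centered conditional process has canonical metric at most $\sqrt2\,n^2|x-x'|$. Since $\eta\ge n^{-1/2}$, Dudley's entropy bound shows that its expected supremum norm is at most $C\eta\log^6n$. Markov's inequality completes the proof. ∎

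**Proof of Theorem 5(b).** Use the design of Theorem 3, with $\gamma/2$ in place of $\gamma$ and with the single set $B_1=(-\infty,0]$. The bound on $D_W$ in that proof used regularity only through (8), and through (3) at $x=z$ for small $s_z(f)$.

The latter holds in the normal model, because $|\theta(z)-\theta_0(z)|\le Cs_z(f)$ when $s_z(f)$ is small. For (8), take $A_k=\{\|\theta-\theta_0\|\le\ell_n\eta_k\}$. The induction hypothesis $\eta_k=O_P(Q\delta_n)$ gives $\ell_n\eta_k\to0$ in probability. By Lemma 3, (8) then holds with probability tending to one, which is all the induction requires.

Hence $D_W(\Pi^n,f_0)=O_P(n^{\gamma/2}\delta_n)$. Apply Lemma 3 once more, at time $n$. ∎

**Proof of Theorem 6.** As in Castillo (2008), we show that the ball has much less prior mass than the denominator. Choose $\beta'>\beta$ and $\alpha\in(0,1/2)$ such that $\beta'/(2\beta'+2d-2\alpha d)<\kappa$. Put $h=n^{-1/(2\beta'+2d-2\alpha d)}$. Then
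$$nh^{2\beta'+d}=h^{-d(1-2\alpha)},\qquad n^{-\kappa}+n^{-1/2}=o(h^{\beta'}).$$
Fix an integer $k$ with $2k\alpha\ge2\beta'+d$. In particular, $k>\beta'$.

Let $\psi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $0\le\psi\le1=\psi(0)$. Among disjoint cubes of side $h$ in $[0,\frac12]^d$, one has an expected number of design points at most $Cnh^d$. Let $z$ be its center, and put $\psi_n(x)=h^{\beta'}\psi((x-z)/h)$. The $C^\beta$ norm of $\psi_n$ tends to zero.

Set $\theta_0=\sum_i\psi_{n_i}$, with $n_i$ increasing so fast that the $C^\beta$ norms are summable and $\sum_{j>i}\|\psi_{n_j}\|\le n_i^{-1/2}$. The partial sum $\theta_i^-=\sum_{j<i}\psi_{n_j}$ is infinitely differentiable and is fixed before $n_i$ is chosen. We can therefore also require the following at $n=n_i$.

- For some $\delta$ with $n\delta^2\le h^{-d(1-2\alpha)}$, we have $\Pi(\|\theta-\theta_i^-\|\le\delta)\ge e^{-n\delta^2}$. This is (7) with a large smoothness index.
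- The difference $\Delta\theta=\sum_{j=0}^k(-1)^j\binom kj\theta(z+jhe_1)$ satisfies $|\Delta\theta_i^-|\le h^{\beta'}/4$. This is possible because $\Delta\theta_i^-=O(h^k)$.

Now let $n=n_i$. Apply Lemma 1 with $\rho$ the normalized restriction of $\Pi$ to the $\delta$-ball around $\theta_i^-$. We may take
$$\Lambda=C(n\delta^2+nh^{2\beta'+d}+1)\le C'h^{-d(1-2\alpha)}.$$

Since $\Delta\psi_n=h^{\beta'}$, for large $i$ the event $\|\theta-\theta_0\|\le n^{-\kappa}$ implies $|\Delta\theta|\ge h^{\beta'}/2$. Under the prior, given $A=a$, the variable $\Delta\theta$ is centered normal with variance
$$\int|1-e^{ih\omega_1}|^{2k}\pi_{a^2}(\omega)\,d\omega\le C(ah)^{2k}.$$
Therefore
$$\Pi(\|\theta-\theta_0\|\le n^{-\kappa})\le\Pi(A>h^{\alpha-1})+2\exp(-ch^{2\beta'-2k\alpha})\le C\exp(-c'h^{-d(1-\alpha)}).$$
The constants do not depend on $i$, and $\Lambda=o(h^{-d(1-\alpha)})$. The tail bound of Lemma 1 and (5) give the result. ∎
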